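\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}
\title[Global analyticity and escape of eigenvalues]{Global analyticity and escape to infinity of eigenvalues of parametric perturbations of selfadjoint operators with compact resolvent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The eigenvalues of $A+\tau B$ are studied along rays $\tau=t\e^{\ii\theta}$. Here $A\geq I$ is selfadjoint with compact resolvent and eigenvalues $a_j$, and $BA^{-p}$ is bounded for a fixed $p\in[0,1)$; no symmetry of $B$ is assumed. Let $n_k(L)$ count the numbers $a_j^{1-p}$ in $[kL,(k+1)L)$. If $\sum_k(1+n_k(L))^{-1}$ diverges for every $L>0$, then for every such $B$ and almost every $\theta$ all eigenvalues are given by functions continuous for $t\geq0$ and analytic for $t>0$. Otherwise there is such a $B$ for which, on almost every ray, infinitely many eigenvalues tend to infinity as $t\to1$. For bounded perturbations of the Laplacian on the standard torus the first alternative holds precisely in dimensions at most four.
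\end{abstract}

\maketitle

\section{Introduction}

The local dependence of the eigenvalues of $A+\tau B$ on the parameter $\tau$ is the subject of analytic perturbation theory, see the books by Rellich \cite{Rellich}, Kato \cite{Kato} and Baumg\"artel \cite{Baumgartel}. Its main global result is Rellich's theorem: the eigenvalues of a selfadjoint holomorphic family of type (A) with compact resolvent are analytic along the real axis. Without selfadjointness this fails already for matrices. Ran and Wojtylak \cite{RW} (see also \cite{RW0,RW2}) showed that for complex rank one perturbations of matrices it is nevertheless true generically, for $\tau>0$. Their proof rotates the perturbation by a factor $\e^{\ii\theta}$, so that the ray of parameters misses the branch points.

For operators a second obstruction appears: an eigenvalue may go to infinity at a finite value of the parameter. The standard way to exclude this is to use large gaps in the spectrum, which reduce the problem to one about matrices. This is done, e.g., by Djakov and Mityagin \cite{DM} for tridiagonal operators, and a separation of large eigenvalues plays the same role in the work of Eremenko and Gabrielov \cite{EG} on anharmonic oscillators. For partial differential operators such gaps are usually not available.

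One may ask whether a rotation removes the second obstruction as well. If $B$ has rank one, the moving eigenvalues solve an equation $Q(\lambda)=1/\tau$ with $Q$ meromorphic in the plane, and by the star theorem of Gross \cite{Gross} a local inverse of such a function continues along almost every ray. If $B$ has infinite rank, the eigenvalues are only implicit functions of $\tau$. Nadi \cite{Nadi}, answering a question of Eremenko, recently showed that the star theorem fails for implicit functions defined by entire relations. That result does not tell for which operators $A$, if any, the failure occurs among the families $A+\tau B$.

We answer this question for all selfadjoint $A\geq I$ with compact resolvent, in the class of perturbations for which $BA^{-p}$ is bounded, $0\leq p<1$. Let $a_j$ be the eigenvalues of $A$, and let $n_k(L)$ count the numbers $a_j^{1-p}$ in $[kL,(k+1)L)$. Our main result (Theorem~\ref{main}) says that the eigenvalues are globally analytic on almost every ray, for every $B$ in this class, if and only if
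$$
\sum_{k=0}^\infty\frac1{1+n_k(L)}=\infty\quad\text{for every }L>0.
$$
When the condition fails, there is a single $B$ which sends infinitely many eigenvalues to infinity at $|\tau|=1$ on almost every ray. No regularity of the sequence $(a_j)$ is assumed. The condition holds if the counting function of $A$ is $O(x^{2(1-p)})$, whereas arbitrarily large gaps between the $a_j^{1-p}$ are forced only by a bound such as $o(x^{1-p})$.

Section~\ref{s:prel} collects the basic notions. In Section~\ref{s:global} we state the theorem and prove sufficiency, by combining the length--area argument behind Gross's theorem with Weyl's inequality. Necessity takes most of the paper. The difficulty is that $A$ is prescribed, and an eigenvalue has to cross the $k$th interval in a time of order $1/n_k(L)$, for most directions at once and with a fixed bound on $BA^{-p}$. In Section~\ref{s:real} we realize polynomials by matrices with prescribed diagonal part. In Section~\ref{s:model} we build a model of the escaping eigenvalue and find local polynomial equations for it. These are joined into one operator in Section~\ref{s:escape}.

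Section~\ref{s:diff} contains applications. In particular, global analyticity on almost every ray holds for the Dirichlet operator $-\Delta+\tau V$ on any bounded open subset of $\Real^d$, $d\leq4$, with any bounded complex potential $V$. In the class of all bounded perturbations the restriction $d\leq 4$ is sharp on the standard torus.

\section{Preliminaries}\label{s:prel}

Throughout, $A\geq I$ is a selfadjoint operator with compact resolvent in an infinite dimensional complex Hilbert space. Its eigenvalues $a_1\leq a_2\leq\cdots$ are repeated according to multiplicity. We fix $p\in[0,1)$ and put
$$
n_k(L)=\#\{j: kL\leq a_j^{1-p}<(k+1)L\},\qquad S(L)=\sum_{k=0}^\infty\frac1{1+n_k(L)}.
$$
An operator $B$ defined on the domain of $A^p$ is called \emph{$A^p$-bounded} if $BA^{-p}$ is bounded. Then $B$ has $A$-bound zero, so $A+\tau B$, $\tau\in\Comp$, is a holomorphic family of type (A) with compact resolvent.

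We say that a direction $\theta$ is \emph{regular on $[0,r)$}, where $0<r\leq\infty$, if there are continuous functions $\lambda_j:[0,r)\to\Comp$, analytic on $(0,r)$, with $\lambda_j(0)=a_j$, such that for each $t$ the sequence $(\lambda_j(t))$ lists all eigenvalues of $A+t\e^{\ii\theta}B$ with their algebraic multiplicities.

Let
$$
\mathcal S=\{(\tau,\lambda)\in\Comp^2:\lambda\in\sigma(A+\tau B)\}.
$$
Near each point of $\mathcal S$ the eigenvalues are the roots of a monic polynomial in $\lambda$ with coefficients holomorphic in $\tau$, see \cite[Section VII.1.3]{Kato}. Call a point of $\mathcal S$ \emph{ordinary} if near this point $\mathcal S$ is the graph of one holomorphic function of $\tau$. The algebraic multiplicity is constant on such a graph. The remaining points are isolated. Hence there is a countable set $\mathcal E$, depending on $B$, such that for $\theta\notin\mathcal E$ all points of $\mathcal S$ over the ray $\{t\e^{\ii\theta}:t>0\}$ are ordinary.

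For such $\theta$, a \emph{branch} is a continuous choice $\lambda(t)\in\sigma(A+t\e^{\ii\theta}B)$ defined on a maximal subinterval $(t_-,t_+)$ of $(0,\infty)$. Branches are analytic, and each point of $\mathcal S$ over the ray lies on exactly one of them.

\begin{lemma}\label{branch}
Let $\theta\notin\mathcal E$. At an endpoint $t_\pm\in(0,\infty)$ a branch tends to infinity. If $t_-=0$, then at $0$ it tends either to infinity or to an eigenvalue of $A$. If no branch tends to infinity at a point of $[0,r)$, then $\theta$ is regular on $[0,r)$.
\end{lemma}

\begin{proof}
Suppose that a branch has a finite limit point $\lambda_*$ at a finite endpoint $t_*$. Then $(t_*\e^{\ii\theta},\lambda_*)\in\mathcal S$. Each sufficiently small circle around $\lambda_*$ lies in the resolvent set for $t$ near $t_*$, so the branch converges to $\lambda_*$. If $t_*>0$, it extends past $t_*$, which is a contradiction.

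Under the last assumption every branch defined somewhere in $(0,r)$ is therefore defined on all of $(0,r)$ and starts at an eigenvalue of $A$. The multiplicities of the branches starting at a given eigenvalue add up to the rank of its Riesz projection. It remains to repeat each branch according to its multiplicity.
\end{proof}

Next we estimate how often a given number $\lambda$ occurs as an eigenvalue.

\begin{lemma}\label{count}
Let $\kappa=\norm{BA^{-p}}$, $r>0$ and $\Delta_j=\{\lambda:|\lambda-a_j|\leq2r\kappa a_j^p\}$. For $\lambda\notin\sigma(A)$ one has
$$
\sum_{\tau:\ |\tau|\leq r,\ (\tau,\lambda)\in\mathcal S}\frac1{|\tau|}\ \leq\ 2\sum_{j:\ \lambda\in\Delta_j}\frac{\kappa a_j^p}{|\lambda-a_j|}.
$$
\end{lemma}

\begin{proof}
Each $1/\tau$ on the left is an eigenvalue of the compact operator $B(\lambda-A)^{-1}$. The singular values of this operator are bounded by the decreasing rearrangement of the numbers $\kappa a_j^p/|\lambda-a_j|$. Weyl's inequality \cite[Theorem 1.15]{Simon} states that the sum of $\Phi$ over the moduli of the eigenvalues is at most its sum over the singular values, provided that $\Phi\geq0$ is nondecreasing and $\Phi(\e^x)$ is convex. Apply it to $\Phi(x)=\max(x-\frac1{2r},0)$ and note that $x\leq2\Phi(x)$ for $x\geq1/r$.
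\end{proof}

\section{Global eigenvalue branches}\label{s:global}

\begin{theorem}\label{main}
Let $A\geq I$ be selfadjoint with compact resolvent, let $0\leq p<1$ and let $L>0$. Then the following holds, with an absolute constant $C_0$.
\begin{itemize}
\item[(i)] If $S(L)=\infty$, then for every $A^p$-bounded $B$ and every $r>0$ with $12(1-p)r\norm{BA^{-p}}\leq L$ almost every direction is regular on $[0,r)$.
\item[(ii)] If $S(L)<\infty$, then there is an $A^p$-bounded $B$ with $(1-p)\norm{BA^{-p}}\leq C_0L$ such that for almost every $\theta$ infinitely many branches are defined on $(0,1)$, tend to eigenvalues of $A$ as $t\to0$, and tend to infinity as $t\to1$.
\item[(iii)] Almost every direction is regular on $[0,\infty)$ for each $A^p$-bounded $B$ if and only if $S$ is identically infinite.
\end{itemize}
\end{theorem}

Part (iii) follows from the other two. Indeed, if $S\equiv\infty$, we use (i) with $r=1,2,\dots$ and Lemma~\ref{branch}. In case (ii) the uniqueness of branches shows that the eigenvalues cannot even be listed by continuous functions on $[0,1]$. Part (ii) will be proved in Section~\ref{s:escape}.

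\begin{proof}[Proof of Theorem \ref{main}{\rm (i)}]
Cover the ordinary points with $\tau\neq0$ by countably many graphs of bounded holomorphic functions, defined on discs not containing $0$ and consisting of ordinary points. Restrict these functions to circles of rational radius less than $r$. We get countably many functions on open arcs, and every branch defined somewhere in $(0,r)$ passes through one of them.

Fix one such function and continue it radially, inwards and outwards, as long as the continuation passes through ordinary points and $0<|\tau|<r$. This gives a holomorphic function $\lambda(\tau)$ on an open set $\mathcal O$. Let $E$ be the set of $\theta$ for which $\lambda$ is unbounded on the radial section of $\mathcal O$ in direction $\theta$. By Lemma~\ref{branch} it is enough to show that the measure $|E|$ is zero.

Write $n_k=n_k(L)$. For $k_1<k_2$ put
$$
S_*=\sum_{k=k_1}^{k_2}\frac1{1+n_k},\qquad c_k=\frac1{S_*(1+n_k)}\quad(k_1\leq k\leq k_2),
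$$
and $c_k=0$ otherwise. Let $\psi$ equal $3c_k/L$ on the middle third of $[kL,(k+1)L)$ and zero elsewhere, so that $\int\psi=1$. Put
$$
g(\lambda)=(1-p)|\lambda|^{-p}\psi(|\lambda|^{1-p}).
$$
If $k_1$ is large, then for $\theta\in E$ the function $|\lambda(t\e^{\ii\theta})|^{1-p}$ crosses the whole support of $\psi$. Hence $\int g(\lambda)|\lambda'|\,dt\geq1$. By the Cauchy--Schwarz inequality, a change of variables and Lemma~\ref{count},
\begin{align*}
|E|^2&\leq2\pi r\iint_{\mathcal O}g(\lambda)^2|\lambda'|^2\,dt\,d\theta
=2\pi r\int_\Comp g(\mu)^2\sum_{\tau\in\mathcal O,\ \lambda(\tau)=\mu}\frac1{|\tau|}\,d^2\mu\\
&\leq4\pi r\sum_j\int_{\Delta_j}g(\mu)^2\frac{\kappa a_j^p}{|\mu-a_j|}\,d^2\mu
\leq(4\pi r\kappa)^2\sum_ja_j^{2p}\sup_{\Delta_j}g^2 .
\end{align*}
For large $k_1$ each disc $\Delta_j$ meeting the support of $g$ has radius at most $a_j/2$. On such a disc $|\mu|\geq a_j/2$ and
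$$
\big||\mu|^{1-p}-a_j^{1-p}\big|\leq2^{1+p}(1-p)r\kappa<L/3 .
$$
So if $a_j^{1-p}\in[kL,(k+1)L)$, then $g\leq6c_ka_j^{-p}/L$ on $\Delta_j$. Therefore
$$
|E|^2\leq\Big(\frac{24\pi r\kappa}L\Big)^2\sum_kn_kc_k^2\leq\Big(\frac{24\pi r\kappa}L\Big)^2\frac1{S_*},
$$
and the right hand side tends to zero as $k_2\to\infty$.
\end{proof}

\begin{remark}\rm
Suppose that $L_*=\inf\{L:S(L)<\infty\}$ is finite. Parts (i) and (ii) then locate the size of $(1-p)\norm{\tau BA^{-p}}$ at which escape along a set of directions of positive measure first becomes possible. It lies between $L_*/12$ and $C_0L_*$.
\end{remark}

\section{Matrices with prescribed diagonal part}\label{s:real}

For a polynomial $R$ let $\norm R_1$ be the sum of the moduli of its coefficients. The next lemma uses two chains joined by a block of coefficients, in the spirit of the uniform determinantal representations of \cite{BDDHP}. What we need is that the diagonal is prescribed and that the norm bound does not depend on $N$.

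\begin{lemma}\label{realize}
Let $X$ be the matrix with an orthonormal basis of eigenvectors $e_0,\dots,e_N$, $e_0',\dots,e_N'$ and corresponding eigenvalues $\mu_0,\dots,\mu_N\in[0,0.4]$, $\mu'_0,\dots,\mu'_N\in[0.6,1.1]$. Put $D(x)=\det(x-X)$. Let $R(x,\tau)$ be a polynomial of total degree at most $N$ with $\norm R_1\leq M^N$, where $M\geq1$. Then there is a matrix $T$, strictly triangular after reordering this basis, such that $\norm T\leq10M+1$ and
$$
\big\langle(x-X-\tau T)^{-1}e_0,e_0'\big\rangle=\frac{\tau^{N+1}R(x,\tau)}{D(x)} .
$$
\end{lemma}

\begin{proof}
Put $\gamma=10M$, $e_{N+1}=e'_{-1}=0$ and
$$
Te_k=\gamma e_{k+1}+\sum_{l=0}^Nc_{kl}e_l',\qquad Te'_l=\gamma e'_{l-1}.
$$
The Neumann series terminates, and the matrix element in question equals
$$
\frac\tau{D(x)}\sum_{k,l}c_{kl}(\gamma\tau)^{k+l}u_{kl}(x),\qquad u_{kl}(x)=\prod_{n>k}(x-\mu_n)\prod_{n>l}(x-\mu_n').
$$
Consider a monomial $x^a\tau^d$ with $a+d\leq N$. Write $x^a$ as a product of $N-d$ factors, each equal to $1$ or $x$. Expand these factors one after another by the identities
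$$
1=\frac{(x-\mu)-(x-\mu')}{\mu'-\mu},\qquad x=\frac{\mu'(x-\mu)-\mu(x-\mu')}{\mu'-\mu},
$$
taking in each term for $\mu$ and $\mu'$ the not yet used $\mu_n$ and $\mu'_n$ of largest index. Each step multiplies the sum of the moduli of the coefficients by at most $10$. So $x^a$ is a combination of the $u_{kl}$ with $k+l=N+d$, and the moduli of the coefficients add up to at most $10^N$. By linearity we obtain the required formula with $\sum|c_{kl}|\leq(10/\gamma)^N\norm R_1\leq1$. Hence $\norm T\leq\gamma+1$.
\end{proof}

\section{A model of an escaping eigenvalue}\label{s:model}

We construct a function $\varphi$ on the unit disc with short radial slits, which moves from about $k+3\ii$ to about $k+1+3\ii$ while $|\tau|$ grows by an amount of order $1/m_k$. Then we show that on this stretch it satisfies an equation of degree $O(m_k)$ in $\tau$.

One step of the motion is described by the equation
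\begin{equation}\label{quad}
by^2+(1-w)y-bw=0.
\end{equation}
Here $b$ is a sufficiently large absolute constant, and the constants in $O(1/b)$ below are absolute. With $Y=y+b$ the equation reads $w=b\big(Y+(b^2-1)/Y\big)+1-2b^2$. This Joukowski map takes $|Y|>\sqrt{b^2-1}$ conformally onto the complement of the segment $\mathcal I\subset(-\infty,0)$ with endpoints $\omega_\pm=1-2b^2\pm2b\sqrt{b^2-1}$. Let $y(w)$ be the root of \eqref{quad} with $|y+b|>\sqrt{b^2-1}$ and let $\tilde y(w)$ be the other one. Both are holomorphic on $\Comp\setminus\mathcal I$, and
\begin{equation}\label{roots}
y\tilde y=-w,\qquad b^2(y-\tilde y)^2=(w-\omega_+)(w-\omega_-).
\end{equation}
The point $-1$ lies in the disc $|y+b|<\sqrt{b^2-1}$. So $h=y/(1+y)$ takes values in the disc whose diameter joins the images of the points $-b\pm\sqrt{b^2-1}$, and
\begin{equation}\label{h}
|h-\tfrac12|\leq\tfrac12+O(1/b).
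\end{equation}
The roots tend to $0,-1/b$ as $w\to0$ and to $\infty,-b$ as $w\to\infty$. We fix $\Gamma$ so large that $\mathcal I\subset\{\e^{-\Gamma}<|w|<\e^\Gamma\}$ and
\begin{equation}\label{smalllarge}
|y|,|\tilde y|\leq2/b\ \text{ if }|w|\leq\e^{-\Gamma},\qquad |y|,|\tilde y|\geq b/2\ \text{ if }|w|\geq\e^{\Gamma}.
\end{equation}

The data of the model are an integer $J\geq2000$, and positive integers $m_j$ and points $z_j$, indexed by $j\geq j_0$, such that
\begin{equation}\label{data}
\tfrac13\leq\frac{m_{j+1}}{m_j}\leq3,\qquad\delta:=\sum_{j\geq j_0}\frac1{m_j}\leq\frac1{200\,\Gamma},\qquad|z_j-j-3\ii|\leq\tfrac1{10}.
\end{equation}
From now on $C$ and $c$ denote positive constants which may change from line to line and depend only on $b$, $\Gamma$ and $J$. Put
$$
s_j=\exp\Big(-2\Gamma\sum_{l\geq j}\frac1{m_l}\Big),\qquad w_j(\tau)=\e^{-\Gamma}(\tau/s_j)^{m_j},\qquad N_j=2J\cdot12^Jm_j .
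$$
The radii $s_j\geq0.99$ increase to $1$, and $|w_j|$ grows from $\e^{-\Gamma}$ to $\e^\Gamma$ as $|\tau|$ goes from $s_j$ to $s_{j+1}$. Such powers are a classical tool for producing radial limits in the disc, cf.\ \cite{BES}. On the set
$$
\Omega=\{|\tau|<1:w_j(\tau)\notin\mathcal I\text{ for all }j\}
$$
we define $y_j=y(w_j)$, $\tilde y_j=\tilde y(w_j)$ and
$$
\Pi_l=\prod_{j_0\leq j<l}y_j,\qquad U=\sum_{l\geq j_0}\Pi_l,\qquad\varphi=\frac1U\sum_{l\geq j_0}z_l\Pi_l .
$$

\begin{lemma}\label{phi}
The function $\varphi$ is holomorphic on $\Omega$. If $\tau\in\Omega$ and $s_k\leq|\tau|\leq s_{k+1}$, or $k=j_0$ and $|\tau|\leq s_{j_0}$, then
$$
|U|\geq\tfrac12|\Pi_k|>0,\qquad|\varphi-k-3\ii|\leq\tfrac32 .
$$
\end{lemma}

\begin{proof}
By \eqref{smalllarge}, $|\Pi_l|\leq(2/b)^{k-l}|\Pi_k|$ for $l<k$ and $|\Pi_l|\leq(2/b)^{l-k-1}|\Pi_{k+1}|$ for $l>k+1$. With $h=y_k/(1+y_k)$ we have $\Pi_k=(1-h)(\Pi_k+\Pi_{k+1})$ and $\Pi_{k+1}=h(\Pi_k+\Pi_{k+1})$. Hence
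$$
U=(\Pi_k+\Pi_{k+1})(1+O(1/b)),\qquad\varphi=z_k+(z_{k+1}-z_k)h+O(1/b).
$$
The claims follow from \eqref{h} and \eqref{data}.
\end{proof}

We turn to the equations. Fix $j$ and put $\alpha=\max(j-J,j_0)$, $\beta=j+J$ and
$$
\mathcal A_j=\{s_\alpha\leq|\tau|\leq s_\beta\},\qquad\mathcal A_j'=\{s_{\alpha+1}\leq|\tau|\leq s_{\beta-1}\}.
$$
If $\alpha=j_0$ we drop the lower bounds, so that both sets are discs. For $\varepsilon\subseteq\{\alpha,\dots,\beta-1\}$ let $\Pi_l^\varepsilon$ be obtained from $\Pi_l$ by replacing $y_n$ with $\tilde y_n$ for $n\in\varepsilon$. Define
$$
\ell_\varepsilon(\zeta,\tau)=\frac1{\Pi_\alpha}\sum_{l\geq j_0}(\zeta-z_l)\Pi_l^\varepsilon,\qquad G_j=\prod_\varepsilon\ell_\varepsilon .
$$
In particular $\ell_\emptyset=(\zeta-\varphi)U/\Pi_\alpha$. The function $G_j$ is a polynomial in $y_n,\tilde y_n$ ($\alpha\leq n<\beta$), symmetric in each pair, with coefficients holomorphic near $\Comp\times\mathcal A_j$. Hence it is holomorphic near $\Comp\times\mathcal A_j$, including the slits.

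For $\alpha\leq n<\beta$ and $s_\alpha\leq|\tau|\leq s_\beta$ we have $c\leq|w_n|\leq C$ by \eqref{data}, and so
\begin{equation}\label{ybounds}
c\leq|y_n|,|\tilde y_n|\leq C .
\end{equation}
Together with \eqref{smalllarge} this gives
\begin{equation}\label{ellbound}
|\ell_\varepsilon|\leq C,\quad|G_j|\leq C\qquad\text{for }|\zeta-j|\leq J/2,\ \tau\in\mathcal A_j .
\end{equation}
Further, by \eqref{smalllarge} a single term dominates in the following cases:
\begin{align}
\ell_\varepsilon&=(\zeta-z_\beta)\frac{\Pi^\varepsilon_\beta}{\Pi_\alpha}(1+O(1/b))&&\text{if }|\tau|=s_\beta,\ |\zeta-z_\beta|\geq1,\label{outer}\\
\ell_\varepsilon&=(\zeta-z_\alpha)(1+O(1/b))&&\text{if }\tau\in\mathcal A_j,\ |\tau|\leq s_\alpha,\ |\zeta-z_\alpha|\geq1.\label{inner}
\end{align}

\begin{proposition}\label{poly}
For $|\zeta-j|\leq J/2$ the function $G_j(\zeta,\cdot)$ has a fixed number $d\leq N_j/2$ of zeros $\tau_1(\zeta),\dots,\tau_d(\zeta)$ in $\mathcal A_j$, counted with multiplicity. The polynomial
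$$
P_j(\zeta,\tau)=s_\beta^{-d}\prod_{n=1}^d(\tau-\tau_n(\zeta))
$$
has coefficients holomorphic in $\zeta$, and
\begin{equation}\label{PG}
\e^{-C\sqrt{m_j}}|G_j|\leq|P_j|\leq\e^{C\sqrt{m_j}}|G_j|\qquad\text{for }|\zeta-j|\leq J/2,\ \tau\in\mathcal A_j' .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{roots}, the product of $\Pi_\beta^\varepsilon/\Pi_\alpha$ over all $\varepsilon$ equals $\prod_{n=\alpha}^{\beta-1}(-w_n)^{2^{\beta-\alpha-1}}$. This is a monomial in $\tau$ of degree
$$
d=2^{\beta-\alpha-1}\sum_{n=\alpha}^{\beta-1}m_n\leq J\cdot12^Jm_j .
$$
Fix $\zeta$. By \eqref{outer}, $G_j=(\tau/s_\beta)^d\e^{g_+}$ on $|\tau|=s_\beta$. If $\alpha>j_0$, then $G_j=\e^{g_-}$ on $|\tau|=s_\alpha$ by \eqref{inner}. Here $g_\pm$ are continuous and $|g_\pm|\leq C$. The argument principle gives exactly $d$ zeros. Their power sums are contour integrals, hence holomorphic in $\zeta$.

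The quotient $G_j/P_j$ has no zeros in $\mathcal A_j$ and has winding number zero along $|\tau|=s_\beta$. So it equals $\e^\chi$, where $\chi=\sum\chi_l\tau^l$ is holomorphic on $\mathcal A_j$. We can normalize $\chi$ so that
\begin{align*}
\chi&=g_+-\sum_n\log(1-\tau_n/\tau)&&\text{on }|\tau|=s_\beta,\\
\chi&=g_--\sum_n\log(1-\tau/\tau_n)+\text{const}&&\text{on }|\tau|=s_\alpha\quad(\text{if }\alpha>j_0).
\end{align*}
Thus $\chi_ls_\beta^l$ for $l\geq0$ are Fourier coefficients of $g_+$. For $l<0$ the numbers $\chi_ls_\alpha^l$ are Fourier coefficients of $g_-$, or vanish if $\mathcal A_j$ is a disc. The Bessel and Cauchy--Schwarz inequalities give on $\mathcal A'_j$
$$
|\chi|\leq C\big(1-\e^{-4\Gamma/m_{\beta-1}}\big)^{-1/2}+C\big(1-\e^{-4\Gamma/m_{\alpha}}\big)^{-1/2}\leq C\sqrt{m_j},
$$
which proves \eqref{PG}.
\end{proof}

We need $\varphi$ to be a simple root of $P_j$ along most rays, in a quantitative sense. This is arranged by a random choice, based on the following observation.

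\begin{lemma}\label{random}
Let $\xi_l$ be independent complex random variables with densities at most $100$, let $c_l(t)$ be nonrandom functions on a compact interval of length at most $1$, and let $M\geq1$. Suppose that $H(t)=\sum_l\xi_lc_l(t)$ is always $M$-Lipschitz and that for each $t$ some $|c_l(t)|$ is at least $1/M$. Then for $0<\eta\leq1$ the probability that $\min|H|\leq\eta$ is at most $800\pi M^3\eta$.
\end{lemma}

\begin{proof}
Take an $\eta/M$-net of at most $2M/\eta$ points. If $\min|H|\leq\eta$, then $|H|\leq2\eta$ at a point of the net. Conditioning on all variables but one shows that at a given point this has probability at most $100\pi(2\eta M)^2$.
\end{proof}

Put
$$
\Theta=\{\theta\in[0,2\pi):|\e^{\ii m_j\theta}+1|\geq1/m_j\text{ for all }j\geq j_0\},
$$
so that $|\Theta|\geq2\pi-\pi\delta$. For $\theta\in\Theta$ we call $\{t\e^{\ii\theta}:s_k\leq t\leq s_{k+1}\}$ the \emph{$k$th segment}. An index $j\geq j_0$ is \emph{near} $k$ if $|j-k|\leq J/200$.

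The slits $w_l\in\mathcal I$ lie in $s_l<|\tau|<s_{l+1}$, at angular distance at least $m_l^{-2}$ from $\theta$. So the $cm_k^{-2}$-neighbourhood of the $k$th segment lies in $\Omega\cap\mathcal A_j'$ for all $j$ near $k$, and $|\varphi-k|\leq6$ there. On this neighbourhood $P_j(\varphi(\tau),\tau)=0$, by \eqref{PG}. Write
$$
V_j(\tau)=(\partial_\zeta P_j)(\varphi(\tau),\tau).
$$
By \eqref{ellbound}, \eqref{PG} and Cauchy's estimates, on the $k$th segment
\begin{equation}\label{lip}
|\varphi'|\leq Cm_k^2,\qquad|V_j|+|V_j'|\leq\e^{C\sqrt{m_k}}.
\end{equation}

\begin{proposition}\label{trans}
Let the $z_l$ be independent and uniformly distributed in the discs from \eqref{data}. For each $\theta\in\Theta$ and $k\geq j_0$, with probability at least $1-C/m_k$, one has $|V_j|\geq\e^{-C\sqrt{m_k}}$ on the $k$th segment for all $j$ near $k$.
\end{proposition}

\begin{proof}
Fix $j$ near $k$ and $\varepsilon\neq\emptyset$, and put $U^\varepsilon=\sum_l\Pi_l^\varepsilon$. Then
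$$
\ell_\varepsilon(\varphi(\tau),\tau)=\sum_lz_lc_l(\tau),\qquad c_l=\frac{U^\varepsilon\Pi_l/U-\Pi_l^\varepsilon}{\Pi_\alpha},
$$
and the $c_l$ are not random. By \eqref{ellbound} and Cauchy's estimate this sum is $Cm_k^2$-Lipschitz on the segment. For $n=\min\varepsilon$ we have
$$
c_{n+1}-y_nc_n=(y_n-\tilde y_n)\Pi_n/\Pi_\alpha .
$$
As $\theta\in\Theta$, we have $|w_n-\omega_\pm|\geq c/m_k$. So \eqref{roots} and \eqref{ybounds} give $\max(|c_n|,|c_{n+1}|)\geq c/m_k$. By Lemma~\ref{random} with $M=Cm_k^2$, outside an event of probability $C/m_k$ we have $|\ell_\varepsilon(\varphi,\tau)|\geq m_k^{-7}$ on the whole segment.

There are at most $C$ pairs $(j,\varepsilon)$. Finally,
$$
(\partial_\zeta G_j)(\varphi,\tau)=\frac U{\Pi_\alpha}\prod_{\varepsilon\neq\emptyset}\ell_\varepsilon(\varphi,\tau),
$$
and $|U/\Pi_\alpha|\geq1/2$ by Lemma~\ref{phi} and \eqref{smalllarge}. It remains to divide \eqref{PG} by $|\zeta-\varphi|$ and let $\zeta\to\varphi$.
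\end{proof}

\section{Eigenvalues of $A+\tau B$ escaping to infinity}\label{s:escape}

We first produce one escaping branch on most rays.

\begin{proposition}\label{one}
Let $S(L)<\infty$ and $\eta>0$. There is an operator $B$ with $(1-p)\norm{BA^{-p}}\leq C_0L$, where $C_0$ is absolute, and a set of directions of measure at least $2\pi-\eta$, in each of which some branch is defined on $(0,1)$, starts at an eigenvalue of $A$ and tends to infinity as $t\to1$.
\end{proposition}

\begin{proof}
An absolute integer $K\geq100$ will be fixed in Step 3. We put $J=200(16K+6)$. The index $j_0$ is chosen last, and all statements below are meant for $j_0$ sufficiently large.

\smallskip\noindent\emph{Step 1. The blocks.}
Let $\nu_j=\min(n_{3j}(L),n_{3j+2}(L))$ and define $\hat\nu_j$ by
$$
\frac1{\hat\nu_j}=\sum_{l\geq0}\frac{2^{-|l-j|}}{1+\nu_l}.
$$
Then $\hat\nu_j\leq1+\nu_j$, $\sum1/\hat\nu_j<\infty$ and $\frac12\leq\hat\nu_{j+1}/\hat\nu_j\leq2$. The integers
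$$
m_j=\lfloor\hat\nu_j/(4J\cdot12^J)\rfloor,\qquad j\geq j_0,
$$
satisfy \eqref{data}, and $\delta\to0$ as $j_0\to\infty$. In particular all $m_j$ are as large as we wish, $N_j+1\leq\nu_j$ and $\sum_j2^{-N_j}\leq\frac12$. We use the model of Section~\ref{s:model} with these $m_j$.

Put $q=1/(1-p)$ and
$$
\Lambda(\zeta)=(3L\zeta)^q\quad(\operatorname{Re}\zeta>0),\qquad x_j(\lambda)=\frac{\lambda-\Lambda(j)}{\Lambda'(j)} .
$$
The function $x_j\circ\Lambda$ is increasing on $(0,\infty)$, and $x_j(\Lambda(j+s))=\frac jq((1+s/j)^q-1)$ tends to $s$ locally uniformly. So for $j\geq j_0$
\begin{equation}\label{coord}
|x_j(\Lambda(\zeta))-(\zeta-j)|\leq0.01\qquad\text{if }|\zeta-j|\leq J .
\end{equation}
Let $Z_k=\{\zeta:|\zeta-k-3\ii|\leq2\}$ for $k\geq j_0$. By \eqref{coord}, $\Lambda(Z_k)$ contains no real points. Since $|x_j(\Lambda(\zeta))|\geq|x_j(\Lambda(|\zeta|))|$, monotonicity and \eqref{coord} give
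\begin{equation}\label{farx}
|x_j(\Lambda(\zeta))|\geq\min(|j-k|,J)-6\qquad\text{for }\zeta\in Z_k .
\end{equation}

From a fixed orthonormal eigenbasis of $A$ choose $N_j+1$ vectors with eigenvalues in $[\Lambda(j),\Lambda(j+\frac13))$ and $N_j+1$ vectors with eigenvalues in $[\Lambda(j+\frac23),\Lambda(j+1))$. Let $\mathcal H_j$ be their span. By \eqref{coord} the matrix $X_j=x_j(A)|_{\mathcal H_j}$ is as in Lemma~\ref{realize}. Let $D_j$ be its characteristic polynomial, of degree $2N_j+2$.

\smallskip\noindent\emph{Step 2. The operator.}
By \eqref{coord} and Rouch\'e's theorem, $x=x_j(\Lambda(\zeta))$ has a holomorphic inverse on $|x|\leq J/3$ with values in $|\zeta-j|\leq J/2$. Regard $P_j$ as a function of $(x,\tau)$, and let $R_j$ be its Taylor polynomial of degree $N_j/2$ in $x$. The total degree of $R_j$ is at most $N_j$. The coefficient of $\tau^n$ in $P_j$ is bounded by $\binom dn0.99^{-d}$, and these bounds add up to at most $3^{N_j/2}$. Hence Cauchy's estimates give
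\begin{equation}\label{taylor}
\norm{R_j}_1\leq2^{N_j},\qquad|R_j-P_j|\leq2^{-N_j}\quad\text{for }|x|\leq J/100,\ |\tau|\leq1 .
\end{equation}

Put $K_{j_0}=K$ and $K_j=100$ for $j>j_0$. Let $\xi_j$ be numbers with $\frac12\leq|\xi_j|\leq1$; together with the $z_j$ they will be chosen in Step 4. Apply Lemma~\ref{realize} to $X_j$ and the polynomial $\xi_j(4K_j)^{N_j}R_j$, with $M=8K$. Denote the resulting matrix by $T_j$ and the vectors $e_0,e_0'$ by $u_j,v_j$. Let $B_0=\bigoplus_j\Lambda'(j)T_j$, extended by zero on the orthogonal complement of the $\mathcal H_j$, and define
$$
Bf=B_0f+v(f)u,\qquad u=\sum_j2^{-N_j}u_j,\qquad v(f)=\sum_j2^{-N_j}\Lambda'(j)\langle f,v_j\rangle .
$$
We have $\Lambda'(j)=3Lq\Lambda(j)^p$ and $A\geq\Lambda(j)$ on $\mathcal H_j$. Thus $\norm{BA^{-p}}\leq3Lq(80K+2)$, as required.

The operator $A+\tau B_0$ has compact resolvent and is a direct sum of triangular matrices, so its spectrum is $\sigma(A)$. The operator $A+\tau B$ is a rank one perturbation of it. Therefore $\lambda\notin\sigma(A)$ is an eigenvalue of $A+\tau B$ if and only if
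$$
Q(\lambda,\tau):=\tau\,v\big((\lambda-A-\tau B_0)^{-1}u\big)=1 .
$$
On $\mathcal H_j$ we have $\lambda-A-\tau B_0=\Lambda'(j)(x_j(\lambda)-X_j-\tau T_j)$. So Lemma~\ref{realize} yields
$$
Q=\sum_{j\geq j_0}f_j,\qquad f_j=\xi_jW_jR_j(x_j(\lambda),\tau),\qquad W_j=\frac{K_j^{N_j}\tau^{N_j+2}}{D_j(x_j(\lambda))} .
$$
For $|\tau|\leq1$ we have $|R_j(x,\tau)|\leq(2\max(1,|x|))^{N_j}$. If $|x|\geq16K_j$, then every linear factor of $D_j(x)$ has modulus at least $|x|/2$. If $\operatorname{dist}(x,\sigma(X_j))\geq1/20$, then it has modulus at least $\max(1,|x|)/44$. Hence, with $C_1=2\cdot44^4$,
\begin{align}
|f_j|&\leq2^{-N_j}&&\text{if }|x_j(\lambda)|\geq16K_j,\label{far}\\
|f_j|&\leq(C_1K_j|\tau|)^{N_j}&&\text{if }\operatorname{dist}(x_j(\lambda),\sigma(X_j))\geq1/20 .\label{crude}
\end{align}

\smallskip\noindent\emph{Step 3. The range $|\tau|\leq s_{j_0}$.}
We claim that for $\theta\notin\mathcal E$ a branch which lies in $\Lambda(Z_{j_0})$ at $t=s_{j_0}$ is defined on $(0,s_{j_0}]$ and starts at an eigenvalue of $A$. By Lemma~\ref{branch} it suffices to show that it stays bounded as $t$ decreases. Put $t_*=1/(200C_1)$ and $N=N_{j_0}$.

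First let $t_*\leq|\tau|\leq s_{j_0}$ and $\lambda=\Lambda(\zeta)$ with $\zeta\in\partial Z_{j_0}$. Then $|\zeta-z_{j_0}|\geq1.9$, so $|G_{j_0}|\geq1$ by \eqref{inner}. From \eqref{PG} and \eqref{taylor} we get $|R_{j_0}|\geq2^{-N}$. The factors of $D_{j_0}$ have modulus at most $6$, so
$$
|f_{j_0}|\geq\tfrac12K^Nt_*^{N+2}\,2^{-N}6^{-2N-2}\geq(c_2K)^N .
$$
To the terms with $j\geq j_0+1700$ we apply \eqref{farx} and \eqref{far}. To those with $j_0<j<j_0+1700$ we apply \eqref{crude}, noting that $\operatorname{Im}x_j(\lambda)\geq0.99$ and $N_j\leq3^{1700}N$. This gives $1+\sum_{j>j_0}|f_j|\leq C_2^N$. The constants $c_2,C_2$ are absolute; they do not involve $K$ or $J$. We fix $K>C_2/c_2$. Then $Q\neq1$ on $\Lambda(\partial Z_{j_0})$, so the branch stays in $\Lambda(Z_{j_0})$ down to $t=t_*$.

Now let $|\tau|\leq t_*$. For large $k$ pick $r_k\in\Lambda([k+0.49,k+0.51])\setminus\sigma(A)$. If $|\lambda|=r_k$, then by \eqref{coord} and monotonicity
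$$
\operatorname{dist}(x_j(\lambda),\sigma(X_j))\geq\operatorname{dist}(x_j(r_k),\sigma(X_j))\geq1/20\qquad(j\geq j_0).
$$
Using \eqref{far} for $j=j_0$ and \eqref{crude} for $j>j_0$, we get $|Q|\leq\sum_j2^{-N_j}\leq\frac12$. So arbitrarily large circles contain no eigenvalue for any $|\tau|\leq t_*$, and the claim follows.

\smallskip\noindent\emph{Step 4. The range $s_{j_0}\leq|\tau|<1$.}
Choose all $z_j$ and $\xi_j$ independently, uniformly in their discs and in the annulus $\frac12\leq|\xi|\leq1$, respectively. Fix $\theta\in\Theta$ and $k\geq j_0$, write $m=m_k$, and let $\tau$ lie on the $k$th segment. We view $Q$ and $W_j$ as functions of $\zeta\in Z_k$ through $\lambda=\Lambda(\zeta)$.

If $j$ is not near $k$, then \eqref{farx} and the choice of $J$ allow us to use \eqref{far}. If $j$ is near $k$, then $|x_j|\leq J/100$ and \eqref{taylor} applies. Hence
\begin{equation}\label{approx}
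\Big|Q-1-\sum_{j\text{ near }k}\xi_jW_jP_j\Big|\leq2+\sum_{j\text{ near }k}2^{-N_j}|W_j| .
\end{equation}
Let $W(\tau)$ be the largest of the numbers $|W_j|$ at $\zeta=\varphi(\tau)$, over $j$ near $k$. Taking $j=k$ we see that
\begin{equation}\label{Wlarge}
W(\tau)\geq100^{N_k}\,0.99^{N_k+2}\,6^{-2N_k-2}\geq2^{N_k}.
\end{equation}
For $j$ near $k$ and $\zeta\in Z_k$ we have $\operatorname{Im}x_j\geq0.99$, so the logarithmic derivatives of $W_j$ in $\zeta$ and in $\tau$ are bounded by $Cm$. By \eqref{lip} the functions
$$
c_j(\tau)=\frac{W_j|_{\zeta=\varphi(\tau)}}{W(\tau)}\,V_j(\tau)
$$
are therefore $\e^{C\sqrt m}$-Lipschitz on the segment. They do not depend on the $\xi_l$. On the event of Proposition~\ref{trans}, at each point of the segment one of them has modulus at least $\e^{-C\sqrt m}$. We condition on the $z_l$ and apply Lemma~\ref{random} to $H=\sum_{j\text{ near }k}\xi_jc_j$, with $M=\e^{C\sqrt m}$ and with $M^{-3}/m$ in place of $\eta$. It follows that with probability at least $1-C/m$
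\begin{equation}\label{good}
|H|\geq\e^{-C\sqrt m}\quad\text{on the whole $k$th segment.}
\end{equation}

Assume \eqref{good}. On the disc $|\zeta-\varphi(\tau)|\leq1/m$, which lies in $Z_k$, we have $|W_j|\leq CW(\tau)$ for $j$ near $k$. So the function $W(\tau)^{-1}\sum_{j\text{ near }k}\xi_jW_jP_j$ is bounded there by $\e^{C\sqrt m}$. At the centre it vanishes and has derivative $H(\tau)$. Put $\rho=\exp(-m^{3/4})$. On the circle $|\zeta-\varphi(\tau)|=\rho$, Taylor's formula, \eqref{approx} and \eqref{Wlarge} give
$$
\Big|\frac{Q-1}{W(\tau)}-H(\tau)(\zeta-\varphi(\tau))\Big|\leq\e^{C\sqrt m}\rho^2+C\e^{-cm}<|H(\tau)|\rho ,
$$
since $m$ is large. By Rouch\'e's theorem $Q-1$ has exactly one zero inside this circle. The zero is simple, so it depends continuously on $\tau$.

If \eqref{good} holds for every $k$, then the zeros found on consecutive segments agree at the common endpoint, because the two discs are concentric and each contains exactly one zero. We obtain a continuous function $\zeta(t)$ on $[s_{j_0},1)$ with $\zeta(t)\in Z_k$ for $s_k\leq t\leq s_{k+1}$. Then $\Lambda(\zeta(t))$ is an eigenvalue of $A+t\e^{\ii\theta}B$, and it tends to infinity as $t\to1$.

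For each $\theta\in\Theta$ the probability that \eqref{good} holds for every $k$ is at least $1-C\delta$. By Fubini's theorem there is one choice of all $z_j$ and $\xi_j$ for which this happens on a set of directions of measure at least $(2\pi-\pi\delta)(1-C\delta)\geq2\pi-\eta$. We remove the countable set $\mathcal E$ and apply Step 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm (ii)}]
Split an orthonormal eigenbasis so that $A=A_0\oplus A_1\oplus A_2\oplus\cdots$, where for $l\geq1$ the summand $A_l$ receives $\lfloor2^{-l}n_k(L)\rfloor$ of the eigenvectors counted by $n_k(L)$. As $1+\lfloor2^{-l}n\rfloor\geq2^{-l}(1+n)$, the series $S(L)$ formed for $A_l$ converges. Let $B_l$ be given by Proposition~\ref{one} for $A_l$ and $\eta=2^{-l}$, and put $B=0\oplus B_1\oplus B_2\oplus\cdots$. Then $(1-p)\norm{BA^{-p}}\leq C_0L$.

By the Borel--Cantelli lemma, for almost every $\theta$ all but finitely many summands have a branch of the required kind. Apart from countably many $\theta$ these are branches for $A+\tau B$. Eigenvalues have finite multiplicity, so infinitely many of these branches are distinct.
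\end{proof}

\section{Differential operators}\label{s:diff}

The condition of Theorem~\ref{main} can often be read off from the counting function $\mathcal N(x)=\#\{j:a_j<x\}$.

\begin{corollary}\label{weyl}
Let $A\geq I$ be selfadjoint with compact resolvent and let $0\leq p<1$.
\begin{itemize}
\item[(i)] If $\liminf_{x\to\infty}\mathcal N(x)x^{-2(1-p)}<\infty$, then for every $A^p$-bounded $B$ almost every direction is regular on $[0,\infty)$.
\item[(ii)] If $\mathcal N(x)=\gamma x^\varrho+O(x^{\varrho-(1-p)})$ with $\gamma>0$ and $\varrho>2(1-p)$, then the conclusion of Theorem~\ref{main}{\rm(ii)} holds for some $L$.
\end{itemize}
\end{corollary}

\begin{proof}
Fix $L$ and put $l=\lfloor x^{1-p}/(2L)\rfloor$. By the Cauchy--Schwarz inequality
$$
\sum_{k=l}^{2l-1}\frac1{1+n_k(L)}\geq\frac{l^2}{l+\mathcal N(x)} .
$$
In case (i) the right hand side does not tend to zero as $x\to\infty$, so $S(L)=\infty$.

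In case (ii) put $s=\varrho/(1-p)>2$. For $k\geq1$ and $L\geq1$ we have
$$
n_k(L)\geq\gamma sL(kL)^{s-1}-O\big((kL)^{s-1}\big),
$$
with an implied constant independent of $k$ and $L$. So $S(L)<\infty$ for large $L$.
\end{proof}

For instance, if $a_j=j^s$ with $s>0$, then $S\equiv\infty$ if and only if $s(1-p)\geq\frac12$.

\begin{example}\rm
Let $A=I-\Delta$ on a closed Riemannian manifold of dimension $d$, or on a bounded open subset of $\Real^d$ with Dirichlet conditions. Then $\mathcal N(x)=O(x^{d/2})$. If $d\leq4$, Corollary~\ref{weyl}(i) applies with $p=0$. So for every bounded complex function $V$ and almost every $\theta$, all eigenvalues of $-\Delta+t\e^{\ii\theta}V$ are analytic functions of $t\in(0,\infty)$ starting at the eigenvalues of $-\Delta$.

On the torus $\Real^d/2\pi\mathbb Z^d$ with $d\geq5$, the multiplicity of each positive integer $k$ as an eigenvalue of $-\Delta$ is at least a constant times $k^{d/2-1}$, see \cite{Grosswald}. Hence $S(1)<\infty$ for $p=0$. On this torus, global analyticity on almost every ray holds for all bounded perturbations if and only if $d\leq4$.

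On the round sphere it holds in every dimension, since for each $L$ infinitely many $n_k(L)$ vanish. So the answer is not determined by the leading term of $\mathcal N$.
\end{example}

\begin{example}\rm
Let $A=I-\Delta$ on a closed Riemannian manifold of dimension $d$ and let $p=\frac12$. The $A^p$-bounded operators are the bounded operators from $H^1$ to $L^2$; they include first order differential operators with bounded coefficients. By \cite{Hormander}, $\mathcal N(x)=\gamma x^{d/2}+O(x^{(d-1)/2})$ with $\gamma>0$. So $S\equiv\infty$ if and only if $d\leq2$, whatever the metric.
\end{example}

\begin{example}\rm
The harmonic oscillator $-\Delta+|x|^2$ in $L^2(\Real^d)$ has the eigenvalues $2k+d$ with multiplicities $\binom{k+d-1}{d-1}$. For $p=0$ we get $S\equiv\infty$ if and only if $d\leq2$.
\end{example}

\begin{remark}\rm
The operator $B$ of Theorem~\ref{main}(ii) is defined through the eigenbasis of $A$. We do not claim that it can be chosen symmetric, or as a multiplication or differential operator. In particular, we leave open whether a bounded potential in dimension $d\geq5$ can send an eigenvalue to infinity along a set of directions of positive measure.
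\end{remark}

\begin{thebibliography}{99}

\bibitem{BES} F. Bagemihl, P. Erd\H{o}s and W. Seidel. Sur quelques propri\'et\'es fronti\`eres des fonctions holomorphes d\'efinies par certains produits dans le cercle-unit\'e. \emph{Ann. Sci. \'Ecole Norm. Sup.} (3) 70 (1953), 135--147.

\bibitem{Baumgartel} H. Baumg\"artel. \emph{Analytic Perturbation Theory for Matrices and Operators}. Birkh\"auser, Basel, 1985.

\bibitem{BDDHP} A. Boralevi, J. van Doornmalen, J. Draisma, M.E. Hochstenbach and B. Plestenjak. Uniform determinantal representations. \emph{SIAM J. Appl. Algebra Geom.} 1 (2017), 415--441.

\bibitem{DM} P. Djakov and B. Mityagin. Trace formula and spectral Riemann surfaces for a class of tri-diagonal matrices. \emph{J. Approx. Theory} 139 (2006), 293--326.

\bibitem{EG} A. Eremenko and A. Gabrielov. Analytic continuation of eigenvalues of a quartic oscillator. \emph{Comm. Math. Phys.} 287 (2009), 431--457.

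\bibitem{Gross} W. Gross. \"Uber die Singularit\"aten analytischer Funktionen. \emph{Monatsh. Math. Phys.} 29 (1918), 3--47.

\bibitem{Grosswald} E. Grosswald. \emph{Representations of Integers as Sums of Squares}. Springer, New York, 1985.

\bibitem{Hormander} L. H\"ormander. The spectral function of an elliptic operator. \emph{Acta Math.} 121 (1968), 193--218.

\bibitem{Kato} T. Kato. \emph{Perturbation Theory for Linear Operators}. 2nd ed., Springer, Berlin, 1976.

\bibitem{Nadi} S. Nadi. The Gross property for implicit functions. Preprint, arXiv:2609.37451, 2026.

\bibitem{RW0} A.C.M. Ran and M. Wojtylak. Eigenvalues of rank one perturbations of unstructured matrices. \emph{Linear Algebra Appl.} 437 (2012), 589--600.

\bibitem{RW} A.C.M. Ran and M. Wojtylak. Global properties of eigenvalues of parametric rank one perturbations for unstructured and structured matrices. \emph{Complex Anal. Oper. Theory} 15 (2021), article 44; arXiv:2007.01188.

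\bibitem{RW2} A.C.M. Ran and M. Wojtylak. Global properties of eigenvalues of parametric rank one perturbations for unstructured and structured matrices II. arXiv:2203.07811, 2022.

\bibitem{Rellich} F. Rellich. \emph{Perturbation Theory of Eigenvalue Problems}. Gordon and Breach, New York, 1969.

\bibitem{Simon} B. Simon. \emph{Trace Ideals and Their Applications}. 2nd ed., American Mathematical Society, Providence, 2005.

\end{thebibliography}

\end{document}
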